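# Preference-Informed Fairness Beyond Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of optimizing a decision-maker's objective subject to *preference-informed individual fairness* (PIIF). Kim, Korolova, Rothblum and Yona [ITCS 2020] gave an efficient algorithm for expected-utility and stochastic-domination preferences. They asked whether one exists for non-convex preferences, such as those expressing substitutes, complements or a taste for diversity.

We answer this question with a dichotomy whose boundary is the independence axiom. Their algorithm extends to all continuous preferences that satisfy the axiom. Conversely, fix *any* continuous preference over three or more outcomes that violates it. Admitting this one preference alongside 0/1 expected utilities makes even linear objectives NP-hard to approximate, and even when fairness may be violated by a small constant. We then give an algorithm for the hard side of the boundary. For a fixed outcome set, arbitrary continuous utilities and any additive objective, it stretches the similarity metric by a factor $\alpha$, adds a fixed slack, and comes within $O(1/\alpha)$ of the best PIIF policy. The bound is independent of the number of individuals, and we prove that the rate $1/\alpha$ is optimal.

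## 1 Introduction

A fairness requirement is useful to a decision-maker only if good policies satisfying it can be found. For *individual fairness* (IF), which asks that similar people receive similar lotteries over outcomes, Dwork *et al.* [DHPRZ12] showed that a linear program suffices. Kim, Korolova, Rothblum and Yona [KKRY20] relaxed IF to respect what individuals want. Given a similarity metric $d$, a policy $\pi$ is *preference-informed individually fair* (PIIF) if every individual $i$, for every $j$, weakly prefers her lottery $\pi_i$ to some lottery within distance $d(i,j)$ of $\pi_j$.

The main algorithmic theorem of [KKRY20] covers two kinds of preference: expected utility and stochastic domination. For these the PIIF policies form a polytope, over which convex objectives can be minimized efficiently.

**Preferences that are not linear.** Consider a news service that assigns each reader a mix $p=(p_1,p_2,p_3)$ of three topics.

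- One reader wants to follow a single one of the first two topics, and has utility $\max(p_1,p_2)$.
- Another finds those topics useful only together, and has utility $\min(p_1,p_2)$.
- A third likes variety, and has utility $1-\sum_c p_c^2$.

These are simple models of substitutes, complements and diversity, the three cases that [KKRY20] leave open. For such readers the PIIF constraints are not convex. That alone does not settle the question, since some non-convex PIIF problems are easy (Section 6.2).

### 1.1 This Work: The Boundary of Efficient PIIF

A preference satisfies *independence* if

$$p\succeq q\quad\Longrightarrow\quad tp+(1-t)w\ \succeq\ tq+(1-t)w$$

for all lotteries $w$ and all $t\in[0,1]$. All three readers violate it. Each is indifferent between pure topic 1 and pure topic 2, and stops being indifferent once both are mixed half-and-half with topic 1. Our main finding is the following.

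> *Independence determines which preferences admit efficient optimization subject to PIIF. Beyond it, every continuous utility can still be handled by stretching the metric.*

### 1.2 Our Contributions

We first extend the theorem of [KKRY20] to every continuous independent preference, complete or not, and polyhedral or not (Theorem 3.1). This is the easy direction.

Our main result is that the class cannot be enlarged by even one preference (Theorem 4.1). The hardness holds for a linear objective, on the same outcome set, and with constant error allowed in both fairness and value. In particular, it applies to each of the three readers above.

Next we give an algorithm for arbitrary continuous utilities (Theorem 5.1), with a matching lower bound (Theorem 5.2). The table summarizes the results. *Stretch* $\alpha$ and *slack* $\tau$ mean that $d$ is replaced by $\alpha d+\tau$. Error is always measured against the best policy that is exactly PIIF.

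| Preferences | Objective | Stretch | Result |
|---|---|---|---|
| Expected utility, stochastic domination | convex | 1 | efficient [KKRY20] |
| All independent preferences | convex | 1 | efficient, with exponentially small slack and error |
| 0/1 expected utilities and any one non-independent preference, at least 3 outcomes | linear | 1 | NP-hard with constant slack and error |
| All continuous utilities, fixed outcome set and slack | additive | $\alpha$ | error $O(1/\alpha)$; error $c/\alpha$ is NP-hard for some $c>0$ and small slack |

**Organization.** Section 2 fixes definitions and tools. Sections 3 and 4 prove the two sides of the dichotomy, and Section 5 treats arbitrary utilities. Section 6 discusses related work, the case of two outcomes, and limitations.

## 2 Preferences, Menus and Networks

**Preliminaries.** There is a set $\mathcal X$ of $n$ individuals and a set $\mathcal C$ of $k\ge2$ outcomes. An *allocation* is a point of the simplex $\Delta=\Delta(\mathcal C)$, and $e_c$ is the point mass on $c$. We write $p(T)=\sum_{c\in T}p_c$ and $(x)_+=\max(x,0)$. Allocations are compared in total variation distance,
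$$D(p,q)=\max_{T\subseteq\mathcal C}\,(p(T)-q(T)).$$
As in [KKRY20], the metric $d$ takes values in $[0,1]$ and may vanish on distinct individuals.

A *preference* is a reflexive and transitive relation $\succeq$ on $\Delta$. We always assume it is *continuous*, meaning that its graph $R=\{(p,q):p\succeq q\}$ is closed.

**Definition 2.1.** Let $\alpha\ge1$ and $\tau\ge0$. A policy $\pi\in\Delta^{\mathcal X}$ is *$(\alpha,\tau)$-PIIF* if for all $i,j$ there is $p^{i;j}\in\Delta$ with
$$D(p^{i;j},\pi_j)\le\alpha\, d(i,j)+\tau\qquad\text{and}\qquad\pi_i\succeq_i p^{i;j}.$$
PIIF is the case $(\alpha,\tau)=(1,0)$.

Objectives $f$ are continuous and take values in $[0,1]$ on policies. We write $\mathrm{OPT}$ for the minimum of $f$ over PIIF policies. An objective is *additive* if $f(\pi)=\frac1n\sum_i f_i(\pi_i)$ with $f_i:\Delta\to[0,1]$. It is *linear* if, in addition, every $f_i$ is linear.

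**Menus.** A *menu* is a nonempty finite subset of $\Delta$. Let $H$ be the Hausdorff distance between menus induced by $D$.

**Lemma 2.2.** *Suppose menus $K_i$ satisfy $H(K_i,K_j)\le d(i,j)$, and each $i$ receives an element of $K_i$ that she weakly prefers to all of $K_i$. Then the policy is PIIF.*

*Proof.* Take $p^{i;j}$ to be a point of $K_i$ nearest to $\pi_j$. ∎

**Networks.** For $T\subseteq\mathcal C$, a *$T$-individual* has utility $p(T)$. We call these *approval* preferences. They belong to both classes studied in [KKRY20]. The $\emptyset$-individual is indifferent among all allocations.

A *network* is a graph of *sites* joined by *links* of nonnegative length. Each site holds one $T$-individual for every $T\subseteq\mathcal C$, and possibly one further individual. The distance between two individuals is the shortest-path distance between their sites, truncated at 1. Since $H$ is a metric bounded by 1, the condition on menus in Lemma 2.2 need only be checked across links.

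Given a policy, let $h_s(T)$ be the utility of the $T$-individual at site $s$. This is a linear function of the policy. Let $j$ be an individual at $s$, with $r=0$, or at a site joined to $s$ by a link of length $r$. Every $(\alpha,\tau)$-PIIF policy satisfies
$$\pi_j(T)\le h_s(T)+\alpha r+\tau. \tag{1}$$

**A hard problem.** Let $\mathrm{ind}(G)$ be the independence number of a graph $G=(V,E)$. There is a constant $\gamma>0$ such that estimating $\mathrm{ind}(G)$ within $\gamma|V|$ is NP-hard on 3-regular graphs [AK00, CC06]. We also use the inequality
$$\sum_{v\in V}\beta_v-\sum_{uv\in E}\beta_u\beta_v\le\mathrm{ind}(G)\qquad\text{for all }\beta\in[0,1]^V. \tag{2}$$
The left side is multilinear, so it is maximized at the indicator of a set. Deleting one endpoint of each edge inside that set leaves an independent set, which proves (2).

## 3 Optimization subject to PIIF under Independence

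In this section, each preference is given by an oracle that approximates, to any requested precision, the $\ell_1$ distance $\delta_i(p,q)$ from a point to the graph $R_i$. The objective is a convex $\Lambda$-Lipschitz function on $\mathbb R^{nk}$, given by an evaluation oracle.

**Theorem 3.1.** *If every preference satisfies independence, the set of PIIF policies is convex. Moreover, for $\varepsilon\in(0,1]$, a $(1,\varepsilon)$-PIIF policy with $f(\pi)\le\mathrm{OPT}+\varepsilon$ can be found in time polynomial in $n$, $k$, the input length and $\log((1+\Lambda)/\varepsilon)$.*

*Proof.* If $p\succeq_i q$ and $p'\succeq_i q'$, then
$$tp+(1-t)p'\ \succeq_i\ tq+(1-t)p'\ \succeq_i\ tq+(1-t)q'.$$
So $R_i$ and $\delta_i$ are convex. Hence
$$\mathrm{viol}=\max_{i,j}\ \max\{\delta_i(\pi_i,p^{i;j}),\ D(p^{i;j},\pi_j)-d(i,j)\}$$
is a nonnegative convex function of the variables $\pi_i,p^{i;j}\in\Delta$. The PIIF policies are the projection of its zero set, so they form a convex set.

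A convex Lipschitz function with an evaluation oracle can be approximately minimized over a product of simplices, in time polynomial in the dimension and in the logarithms of the Lipschitz constant and the inverse error [GLS88, §4.3]. Put $\eta=\varepsilon/(2k)$ and minimize $f+(2/\eta)\,\mathrm{viol}$ to within $\varepsilon/2$. The result has $f(\pi)\le\mathrm{OPT}+\varepsilon/2$ and $\mathrm{viol}\le\eta$.

Let $o$ be the uniform allocation and let $t=k\eta=\varepsilon/2$. Output $\pi'_i=(1-t)\pi_i+to$. By convexity, $f(\pi')\le f(\pi)+t\le \mathrm{OPT}+\varepsilon$.

For fairness, fix $i,j$ and choose $(p',q')\in R_i$ within $\ell_1$ distance $\eta$ of $(\pi_i,p^{i;j})$. The vector $o'=o+\frac{1-t}{t}(\pi_i-p')$ lies in $\Delta$, because $\eta/t=1/k$. By independence,
$$\pi'_i=(1-t)p'+to'\ \succeq_i\ (1-t)q'+to'.$$
The right side is within $d(i,j)+2\eta+t\le d(i,j)+\varepsilon$ of $\pi'_j$. ∎

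For example, an individual may know her utility vector only up to a Euclidean ball, and prefer $p$ to $q$ when every vector in the ball does. Her preference is independent, but in general it is not polyhedral.

## 4 Hardness without Independence

**Theorem 4.1.** *Let $k\ge3$, and let $\succeq$ be any preference on $\Delta(\mathcal C)$ that violates independence. There is $\varepsilon>0$ for which the following task is NP-hard. Given an instance with outcome set $\mathcal C$ and a linear objective, in which each individual holds either $\succeq$ or an approval preference, find a $(1,\varepsilon)$-PIIF policy with $f(\pi)\le\mathrm{OPT}+\varepsilon$.*

The preference need not be complete, smooth or computable. The reduction depends on it through finitely many constants.

**Intuition.** A failure of independence makes the graph of $\succeq$ non-convex. From this we extract a convex cost with exactly two minimizers on the graph, which encode a bit. Two obstacles remain. First, the objective must be linear. We therefore let approval individuals, placed at suitable distances, compute the convex cost. Second, fairness constraints tend to pull nearby allocations together, whereas we need two bits to exclude each other. With three groups of outcomes, a lower bound on one group can be passed around the other two until it returns as an upper bound.

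### 4.1 Extracting a bit

Choose $p\succeq q$, $w$ and $t$ that violate independence, and let $S=\{c:p_c\ge q_c\}$. From now on $z=(p,q)$ denotes an arbitrary pair of allocations. Define
$$(z^+_c,z^-_c)=\begin{cases}(p_c,q_c)&c\in S,\\ (q_c,p_c)&c\notin S,\end{cases}\qquad h_z(T)=\max\{p(T),q(T)\}.$$
Let $R_S=\{z\in R: z^+\ge z^-\}$. This compact set contains the violating pair and $(w,w)$, but misses a point between them. So it is not convex.

**Lemma 4.2.** *There are distinct $z^0,z^1\in R_S$ and a function*
$$\Phi(z)=A(z)+\sum_{l}w_l\,\big(h_z(T_l)-m_l\big)_+$$
*that is nonnegative on $R_S$ and vanishes there exactly at $z^0$ and $z^1$. Here $A$ is affine, the sum is finite, $w_l\ge0$, $m_l\in[0,1]$ and $\emptyset\ne T_l\subsetneq\mathcal C$.*

*Proof.* Motzkin's theorem [Mot35] says that a nonempty closed subset of Euclidean space is convex if every point has a unique nearest point in it. So some $a\in\mathbb R^{2k}$ has at least two nearest points in $R_S$. Among these, choose $z^0\ne z^1$ differing in as few coordinates as possible.

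For each of the $2k$ coordinates $t$, interpolate $(x-a_t)^2$ piecewise linearly at the nodes $0,z^0_t,z^1_t,1$. Add the distance from $x$ to the interval with endpoints $z^0_t,z^1_t$, and call the result $\varphi_t(x)$. It is convex and piecewise linear. On $[0,1]$ we have $\varphi_t(x)\ge(x-a_t)^2$, with equality exactly when $x\in\{z^0_t,z^1_t\}$.

Thus $\sum_t\varphi_t(z_t)-\|z^0-a\|_2^2$ is nonnegative on $R_S$. It vanishes exactly at the nearest points $z$ with $z_t\in\{z^0_t,z^1_t\}$ for every $t$. Any such point other than $z^0,z^1$ would differ from $z^0$ in fewer coordinates than $z^1$ does, so there is none.

A convex piecewise-linear function of $x\in[0,1]$ is an affine function plus a nonnegative combination of terms $(x-m)_+$ with $m\in[0,1]$. Apply this in the variables $z^+_c$ and $1-z^-_c$. On $R_S$ these equal $h_z(\{c\})$ and $h_z(\mathcal C\setminus\{c\})$, which gives the stated form. ∎

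Write $z^b=(p^b,q^b)$ for $b\in\{0,1\}$, and let
$$\rho_b(y)=\max\{D(y,p^b),D(y,q^b)\}=\max_T\,\big(h_{z^b}(T)-y(T)\big).$$
The next lemma finds an allocation from which the two states look different.

**Lemma 4.3.** *There is $o\in\Delta$ with full support such that $\rho_0(o)\neq\rho_1(o)$.*

*Proof.* By continuity, it suffices to find any $y\in\Delta$ with $\rho_0(y)\ne\rho_1(y)$. We have $\rho_b(e_c)=1-\min(p^b_c,q^b_c)$. So we are done unless the coordinatewise minimum $\ell=\min(p^b,q^b)$ is the same for both $b$.

In that case, let $\nu=1-\sum_c\ell_c$, which is positive because $z^0\neq z^1$. Write $p^b=\ell+\nu P^b$ and $q^b=\ell+\nu Q^b$, where $P^b$ is a distribution on $S$ and $Q^b$ is a distribution on $\mathcal C\setminus S$. By symmetry, assume $Q^0\ne Q^1$.

These two distributions differ on at least two outcomes. On one of those outcomes the smaller value is below $1/2$, since otherwise both distributions would be uniform on the same two outcomes. So, again by symmetry, $Q^1_c<\min(Q^0_c,1/2)$ for some $c\notin S$. Take $y=\ell+\nu(P^0+e_c)/2$. Then
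$$D(y,p^0)=\nu/2,\qquad D(y,q^b)=\nu\big(1-\min(Q^b_c,1/2)\big)\ge\nu/2.$$
Hence $\rho_0(y)=D(y,q^0)<D(y,q^1)\le\rho_1(y)$. ∎

Rename the states so that $r:=\rho_1(o)>\rho_0(o)$. Choose $T^*$ with $h_{z^1}(T^*)-o(T^*)=r$. Since $r>0$, the set $T^*$ is nonempty and proper. Since $k\ge3$, we can partition $\mathcal C$ into nonempty sets $C_1,C_2,C_3$ with either $T^*=C_1$ or $T^*=C_2\cup C_3$. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second.

Fix $\kappa>0$ with $3\kappa\le\min_c o_c$ and $\kappa\le r-\rho_0(o)$. Define local coordinates
$$\xi_a(y)=\sigma\,\big(y(C_a)-o(C_a)\big)/\kappa,\qquad a=1,2,3.$$
They sum to zero, and in both cases $y(T^*)-o(T^*)=\kappa\,\xi_1(y)$.

Conversely, let $U_a$ be the uniform distribution on $C_a$. If $\xi\in\mathbb R^3$ sums to zero and $\|\xi\|_\infty\le3$, then $y[\xi]=o+\sigma\kappa\sum_a\xi_aU_a$ is an allocation with coordinates $\xi$. Moreover,
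$$D(y[\xi],y[\xi'])=\tfrac\kappa2\|\xi-\xi'\|_1=\kappa\|\xi-\xi'\|_\infty. \tag{3}$$

### 4.2 The network

We use two devices. The conclusions about policies in the next two paragraphs need only (1) with $\alpha=1$ and $\tau=0$.

**Spread.** The *spread* of a site $s$ is $\sum_c h_s(\{c\})-1$. Every allocation at $s$ is coordinatewise at most $(h_s(\{c\}))_c$. So the spread is nonnegative, and it is zero only if everyone at $s$ receives the same allocation.

**Gauges.** Let $\emptyset\ne T\subsetneq\mathcal C$. A *$(T,m)$-gauge* on $s$ is a new site $g$, joined only to $s$, by a link of length $m$. Its *reading* is $h_g(T)$. The reading is at least $(\pi_j(T)-m)_+$ for every $j$ at $s$.

This bound can be attained. Given a menu $K$ at $s$, move mass $\min(m,y(T))$ out of $T$ in each $y\in K$, and give the resulting menu to $g$. It is within Hausdorff distance $m$ of $K$. When everyone takes a favorite, the reading is $(\max_{y\in K}y(T)-m)_+$.

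Now let $G=(V,E)$ be a 3-regular graph, with its edges oriented arbitrarily.

**Vertex gadget.** Each $v\in V$ has a *center* site $s$, whose further individual holds $\succeq$. Let $z_v=(p,q)$ consist of her allocation and that of the $\emptyset$-individual at $s$. The *sign penalty* of $v$ is $\sum_c\big(h_s(\{c\})-(z_v)^+_c\big)$. For each term of $\Phi$, attach a $(T_l,m_l)$-gauge to the center, and put
$$\Psi_v=A(z_v)+\sum_l w_l\cdot(\text{reading of gauge }l).$$
Finally, join the center to a *port* site by a link of length $r$.

**Edge gadget.** For an edge $uv$, join the two ports by a path through three new sites, as in the table below. Each new site has a *cap*. A cap is an inequality of the form $y(T)\le m$, where $T$ is some $C_a$ or its complement and $m\in[0,1]$. We attach the corresponding $(T,m)$-gauge to the site. The last column is used in Lemma 4.4.

| Site | Link from previous site | Cap | Intended coordinates |
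|---|---|---|---|
| port of $u$ | | | $(-x_u,\ x_u,\ 0)$ |
| first | $2\kappa$ | $\xi_3\ge2$ | $(-2-x_u,\ x_u,\ 2)$ |
| second | $\kappa$ | $\xi_1\le-3$ | $(-3,\ 1+x_u,\ 2-x_u)$ |
| third | $\kappa$ | $\xi_2\ge2$ | $(-3+x_u,\ 2,\ 1-x_u)$ |
| port of $v$ | $2\kappa$ | | $(-x_v,\ x_v,\ 0)$ |

**Objective.** For $e=uv$, let $P_e$ be the sum of the sign penalties of $u$ and $v$, the spreads of the five sites in the table, and the readings of the three cap gauges. Fix an affine function $\lambda$ with $\lambda(z^0)=0$ and $\lambda(z^1)=1$. For constants $W_1,W_2$ chosen below, put
$$L_e=W_1P_e+W_2(\Psi_u+\Psi_v)-\lambda(z_u)-\lambda(z_v),\qquad L=\sum_{e\in E}L_e.$$
The function $L$ is affine in the policy.

### 4.3 Analysis

**Lemma 4.4.** *Some PIIF policy has $L=-3\,\mathrm{ind}(G)$.*

*Proof.* Let $b\in\{0,1\}^V$ indicate a maximum independent set, and let $x_v=1-b_v$. Give the center of $v$ the menu $\{p^{b_v},q^{b_v}\}$. Give each site in the table the singleton menu $\{y[\xi]\}$, for its intended $\xi$. Give the gauges the menus described above.

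The Hausdorff distance between a center and its port is $\rho_1(o)=r$ if $b_v=1$. If $b_v=0$, it is at most $\rho_0(o)+\kappa\le r$. Along an edge gadget, the successive differences of coordinates are
$$(-2,0,2),\quad(x_u-1,\,1,\,-x_u),\quad(x_u,\,1-x_u,\,-1),\quad(3-x_u-x_v,\ x_v-2,\ x_u-1).$$
Since $x_u+x_v\ge1$, their sup norms are at most $2,1,1,2$. By (3), every link is respected.

At a center, the holder of $\succeq$ takes $p^{b_v}$ and the $\emptyset$-individual takes $q^{b_v}$. Everyone else takes a favorite from her menu. By Lemma 2.2 the policy is PIIF. It has $P_e=0$, $\Psi_v=\Phi(z^{b_v})=0$ and $\lambda(z_v)=b_v$. ∎

**Lemma 4.5.** *There are $W_1,W_2,\tau>0$, independent of $G$, such that every $(1,\tau)$-PIIF policy has $L\ge-3\,\mathrm{ind}(G)-\frac32\gamma|V|$.*

*Proof.* Consider the individuals in the gadgets of $u$, $v$ and $e=uv$. Let $Z_\tau$ be the set of assignments of allocations to them that satisfy two conditions:

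- Inequality (1), with $\alpha=1$, holds at each of these sites and across each link between them.
- At each of the two centers, with pair $(p,q)$, we have $p\succeq q'$ for some $q'$ with $D(q',q)\le\tau$.

Every $(1,\tau)$-PIIF policy restricts to a point of $Z_\tau$. The set $Z_\tau$ is the same for every edge of every graph. Since $R$ is closed, these sets are compact and decrease to $Z_0$ as $\tau\downarrow0$.

*Step 1: zero penalty forces bits.* On $Z_0$, every summand of $P_e$ is nonnegative. Suppose $P_e=0$. The sign penalties force $z_u,z_v\in R_S$. The gauges then give $\Psi_u\ge\Phi(z_u)\ge0$, and likewise for $v$. If also $\Psi_u+\Psi_v=0$, then $z_u,z_v\in\{z^0,z^1\}$ by Lemma 4.2.

*Step 2: the bits are not both 1.* Keep these assumptions. Each of the five sites in the table has a single allocation; call them $y_0,\dots,y_4$ in order. The three caps hold. By (1), each coordinate $\xi_a$ changes by at most $2,1,1,2$ across the four links.

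If $z_u=z^1$, then (1) gives $y_0(T^*)\ge h_{z^1}(T^*)-r=o(T^*)$. That is, $\xi_1(y_0)\ge0$. Since coordinates sum to zero,
$$\begin{aligned}
\xi_1(y_1)\ge-2\ \text{ and }\ \xi_3(y_1)\ge2&\quad\Longrightarrow\quad\xi_2(y_1)\le0,\\
\xi_2(y_2)\le1\ \text{ and }\ \xi_1(y_2)\le-3&\quad\Longrightarrow\quad\xi_3(y_2)\ge2,\\
\xi_3(y_3)\ge1\ \text{ and }\ \xi_2(y_3)\ge2&\quad\Longrightarrow\quad\xi_1(y_3)\le-3.
\end{aligned}$$
So $\xi_1(y_4)\le-1$. But $z_v=z^1$ would force $\xi_1(y_4)\ge0$. Hence $z_v=z^0$.

*Step 3: choosing the constants.* We use an elementary fact. Suppose $F$ and $P\ge0$ are continuous on a compact set, and $F>0$ wherever $P=0$. Then $F+WP>0$ everywhere for large $W$, because $P$ is bounded away from zero on the compact set $\{F\le0\}$.

Let $\beta_v$ be $\lambda(z_v)$ clipped to $[0,1]$, and put
$$F=\beta_u+\beta_v-\lambda(z_u)-\lambda(z_v)-3\beta_u\beta_v+\gamma.$$
By Steps 1 and 2, $F=\gamma$ at every point of $Z_0$ where $P_e=\Psi_u+\Psi_v=0$. Apply the fact on $Z_0\cap\{P_e=0\}$ to choose $W_2$, and then on $Z_0$ to choose $W_1$. This gives
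$$F+W_2(\Psi_u+\Psi_v)+W_1P_e>0$$
on $Z_0$. By compactness, the same holds on $Z_\tau$ for some $\tau>0$. Equivalently, $L_e>-\beta_u-\beta_v+3\beta_u\beta_v-\gamma$. Summing over the $\frac32|V|$ edges and applying (2) proves the lemma. ∎

*Proof of Theorem 4.1.* The construction uses finitely many real constants, which we now replace by rationals.

Round the link lengths up by at most $\tau/2$. The policy of Lemma 4.4 remains PIIF. Every $(1,\tau/2)$-PIIF policy for the new metric still restricts to $Z_\tau$ on each edge, so the bound of Lemma 4.5 applies to it. Round the coefficients of $L_e$ finely enough that the resulting sum $L'$ is within $\gamma|V|/2$ of $L$ on every policy.

We have $n=O(|V|)$, and the coefficients of $L'$ are bounded by a constant. So for some constant $B$, a shift of $L'/(Bn)$ is a linear objective $f$. Choose a constant $\varepsilon\le\tau/2$ with $\varepsilon Bn\le\gamma|V|$. Any $(1,\varepsilon)$-PIIF policy with $f(\pi)\le\mathrm{OPT}+\varepsilon$ satisfies
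$$-3\,\mathrm{ind}(G)-2\gamma|V|\ \le\ L'(\pi)\ \le\ -3\,\mathrm{ind}(G)+\tfrac32\gamma|V|.$$
Hence $-L'(\pi)/3$ estimates $\mathrm{ind}(G)$ within $\gamma|V|$. ∎

**Corollary 4.6 (Dichotomy).** *Fix $k\ge3$ and a finite family of preferences that includes the approval preferences and whose graphs are semialgebraic over $\mathbb Q$. Consider finding a $(1,\varepsilon)$-PIIF policy within $\varepsilon$ of $\mathrm{OPT}$, for a linear objective and $\varepsilon$ given in binary. The problem is solvable in polynomial time if every member of the family satisfies independence. Otherwise it is NP-hard.*

*Proof.* By quantifier elimination, comparing $\delta_i(p,q)$ with a rational amounts to evaluating fixed polynomials. Binary search therefore implements the oracle of Theorem 3.1. The other case is Theorem 4.1. ∎

**The role of approval preferences.** Theorem 4.1 needs some companion preferences. If everyone has the utility $1-\sum_cp_c^2$, then every deterministic policy is PIIF, and linear objectives are trivial to minimize.

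## 5 Optimization for Arbitrary Utilities

We now let each individual have an arbitrary continuous utility $u_i:\Delta\to\mathbb R$, and we let the objective be additive. Neither $u_i$ nor $f_i$ need be convex or concave.

We assume an oracle for problems about a *single* individual. Given a closed $D$-ball $B$ and a level $\ell$, it returns $\min_Bu_i$. It also returns a minimizer and the minimum of $f_i$ on $\{p\in B:u_i(p)\ge\ell\}$, or reports that this set is empty. For explicitly given piecewise-linear functions, the oracle is implemented by linear programming on each piece.

For $\tau\in(0,1]$, let $\Gamma\subset\Delta$ consist of the allocations whose coordinates are multiples of $1/\lceil 3k/\tau\rceil$. Every allocation is within $\tau/3$ of $\Gamma$, and $N:=|\Gamma|=(O(1/\tau))^{k-1}$.

### 5.1 An algorithm with constant stretch

**Theorem 5.1.** *For every $\alpha\ge1$ and $\tau\in(0,1]$, a randomized algorithm always outputs an $(\alpha,\tau)$-PIIF policy, and*
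$$\mathbb E\,f(\pi)\le\mathrm{OPT}+\frac{13N}{\alpha\tau}.$$
*Its expected running time is polynomial in the input length and $2^N$.*

**Intuition.** Near any individual, the optimal policy uses some set of allocations, which we round to a menu $M\subseteq\Gamma$. Once her menu is known, an individual can be optimized on her own. We assign menus to most individuals so that different menus are far apart. In the gaps, we shrink the menus continuously to a common point. Both the number of menus and the fraction of individuals in the gaps are bounded independently of $n$.

*Proof.* Put $\eta=\tau/3$ and $\delta=2/\alpha$. Let $\mathcal M$ be the family of nonempty subsets of $\Gamma$. Call $p$ *acceptable* for $i$ under $M\in\mathcal M$ if
$$D(p,M)\le\eta\qquad\text{and}\qquad u_i(p)\ge\max_{g\in M}\ \min_{p':\,D(p',g)\le2\eta}u_i(p').$$
Her favorite element of $M$ is acceptable. Using the oracle, find an acceptable allocation of least cost $f_i$. Let $c_i(M)\in[0,1]$ be its cost, rounded up to a multiple of $1/\lceil\alpha\rceil$.

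*Step 1: a linear program.* Solve
$$\begin{aligned}\text{maximize}\quad&\frac1n\sum_i\sum_{M\in\mathcal M}x_i(M)\,(1-c_i(M))\\ \text{subject to}\quad&y_i\in\Delta(\mathcal M)\quad\text{for all }i,\\&0\le x_j(M)\le y_i(M)\quad\text{for all }M\text{ and all }i,j\text{ with }d(i,j)\le\delta.\end{aligned}$$
The last constraint includes $i=j$. We claim that the value of the program satisfies
$$\mathrm{LP}\ge1-\mathrm{OPT}-1/\alpha-2N\delta/\eta. \tag{4}$$

Let $\pi^*$ be an optimal PIIF policy. Assign each individual $j$ to a point of $\Gamma$ nearest to $\pi^*_j$, and let $X_g$ be the set assigned to $g$. Distances to the empty set are infinite. For $\theta\in[0,\eta]$, define
$$M_\theta(i)=\{g\in\Gamma:d(i,X_g)\le\theta\}.$$
The allocation $\pi^*_i$ is acceptable for $i$ under $M_\theta(i)$. Indeed, this menu contains the point to which $i$ is assigned. Also, each $g$ in the menu has some $j\in X_g$ with $d(i,j)\le\eta$, and the witness $p^{i;j}$ lies within $2\eta$ of $g$.

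*Discard* $i$ if $\theta<d(i,X_g)\le\theta+2\delta$ for some $g$. For uniform $\theta$, this has probability at most $2N\delta/\eta$. Fix $\theta$ that discards at most this fraction of the individuals.

Suppose $i,j$ are retained and $d(i,j)\le2\delta$. If $g\in M_\theta(i)$, then $d(j,X_g)\le\theta+2\delta$, and so $g\in M_\theta(j)$. By symmetry, $M_\theta(i)=M_\theta(j)$.

Let $x_i$ be the indicator of $M_\theta(i)$ for retained $i$, and zero otherwise. All retained individuals within $\delta$ of a given $i$ share one menu. Let $y_i$ be its indicator, or any distribution if there are no such individuals. This solution is feasible and proves (4).

*Step 2: rounding.* In rounds $t=1,2,\dots$, draw independent uniform pairs $(M^t,\zeta^t)\in\mathcal M\times(0,1]$. Let $r_i$ be the first round with $\zeta^t\le y_i(M^t)$. If in that round also $\zeta^t\le x_i(M^t)$, *label* $i$ with $M^t$. Otherwise leave her unlabeled. Each $r_i$ has mean $|\mathcal M|$. Since $x_i\le y_i$ and $y_i$ sums to one, $i$ receives label $M$ with probability exactly $x_i(M)$.

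Suppose $i,j$ are both labeled and $d(i,j)\le\delta$. Then $x_i\le y_j$ gives $r_j\le r_i$, and symmetrically $r_i\le r_j$. So their labels agree. Thus individuals with different labels are more than $\delta$ apart.

*Step 3: filling the gaps.* Let $Y$ be the set of labeled individuals, and put $t_i=(1-\alpha\,d(i,Y))_+$. Fix any $o\in\Delta$. If $t_i=0$, let $K_i=\{o\}$. Otherwise, let $M_i$ be the label of a nearest member of $Y$, and let
$$K_i=\{t_ig+(1-t_i)o:g\in M_i\}.$$
For a labeled individual, $K_i$ is her label.

We claim that $H(K_i,K_j)\le\alpha\,d(i,j)$. If $t_it_j=0$ or $M_i=M_j$, then $H(K_i,K_j)\le|t_i-t_j|\le\alpha\,d(i,j)$. Otherwise the two nearest labeled individuals are more than $\delta$ apart, so $d(i,Y)+d(j,Y)\ge\delta-d(i,j)$. Comparing both menus with $\{o\}$ gives
$$H(K_i,K_j)\le t_i+t_j\le2-\alpha\big(\delta-d(i,j)\big)=\alpha\,d(i,j).$$

*Step 4: the policy.* Give each labeled individual her cheapest acceptable allocation under her label. Give every other individual her favorite element of $K_i$.

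Fix $i,j$. The allocation $\pi_j$ is within $\eta$ of $K_j$, and hence within $\eta+\alpha\,d(i,j)$ of some $g\in K_i$. Whether or not she is labeled, $i$ weakly prefers $\pi_i$ to some allocation within $2\eta$ of $g$. So $\pi$ is $(\alpha,3\eta)$-PIIF.

An unlabeled individual costs at most 1. Hence $\mathbb E f(\pi)\le1-\mathrm{LP}$. By (4), this is at most $\mathrm{OPT}+1/\alpha+12N/(\alpha\tau)$. ∎

### 5.2 The rate is optimal

**Theorem 5.2.** *There are constants $c,\tau>0$ and a fixed finite family of piecewise-linear utilities on three outcomes with the following property. For every $\alpha\ge1$, it is NP-hard, given an instance over this family with a linear objective, to find an $(\alpha,\tau)$-PIIF policy with $f(\pi)\le\mathrm{OPT}+c/\alpha$.*

**Intuition.** Stretch destroys the tight inequalities of Section 4. Instead, we carry each bit along a path of $O(\alpha)$ sites and round it at every step.

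*Proof.* Identify $p\in\Delta(\{1,2,3\})$ with $(p_1,p_2)$, so that $e_3=(0,0)$. Consider four subsets of $\Delta$, each containing $e_3$:
$$A_0=\{(0,0),(\tfrac12,\tfrac12)\},\quad A_1=\{p_1\in\{0,\tfrac12\}\},\quad A_2=\{p_2\in\{0,\tfrac12\}\},\quad A_3=\{p_1+p_2\le\tfrac12\}.$$
An *$A$-guard* has utility $D(p,A)$, which is piecewise linear and 1-Lipschitz. Fix a positive rational $\tau\le\min(1/48,\gamma/32)$, and let $m=\lceil\alpha/\tau\rceil$.

Given a 3-regular graph $G$, create a site with an $A_0$-guard for each vertex. Replace each edge $e=uv$ by a path of $2m$ links, each of length $1/(2m)$. The midpoint $s$ has an $A_3$-guard. The other interior sites have $A_1$-guards on the side of $u$, and $A_2$-guards on the side of $v$. Put $\mu_e=h_s(\{1\})+h_s(\{2\})-h_s(\{1,2\})$ and
$$L=-2\sum_{v\in V}h_v(\{1\})+4\sum_{e\in E}\mu_e+\frac2\tau\sum_{\text{guards }i}\pi_i(\{1,2\}).$$

*Completeness.* Let $b$ indicate a maximum independent set. Give each site the menu $\{e_3,y\}$. Along the path of $uv$, the point $y$ moves in equal steps from $(b_u,b_u)/2$ to $(b_u,b_v)/2$ at the midpoint, and then to $(b_v,b_v)/2$. Each step has size at most $1/(2m)$, and $y$ always lies in the set of the local guard. So the guards may take $e_3$, while everyone else takes a favorite. By Lemma 2.2 this policy is PIIF. It has $L=-\mathrm{ind}(G)$.

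*Soundness.* Let $\pi$ be $(\alpha,\tau)$-PIIF. By (1), each $h_s(T)$ changes by at most $2\tau$ across a link. Applying (1) to the $\{1,2\}$-individual at a midpoint gives $\mu_e\ge-2\tau$.

Call a guard *good* if $\pi_i(\{1,2\})\le\tau$. A bad guard contributes at least 2 to $L$. A good $A$-guard has utility at most $\tau$, so every allocation at her site is within $2\tau$ of $A$.

Let $U$ be the set of vertices that have a good guard and satisfy $h_v(\{1\})\ge1/4$. At $v\in U$, the $\{1\}$-individual is within $2\tau$ of $(\frac12,\frac12)$. So both $h_v(\{1\})$ and $h_v(\{2\})$ are at least $\frac12-3\tau$.

Suppose $u,v\in U$ and all guards on the path of $e=uv$ are good. At sites with $A_1$-guards, $h(\{1\})$ is within $2\tau$ of $0$ or $\frac12$. It changes by at most $2\tau$ per link, so it stays within $2\tau$ of $\frac12$. The same holds for $h(\{2\})$ on the side of $v$. At the midpoint both are therefore at least $\frac12-4\tau$, while $h(\{1,2\})\le\frac12+2\tau$. Thus $4\mu_e\ge2-40\tau\ge1$.

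Now add up the terms of $L$. A vertex together with its guard contributes at least $-1-4\tau$ if it is in $U$, and at least $-4\tau$ otherwise. An edge together with its interior guards contributes at least 1 if it lies inside $U$, and at least $-8\tau$ otherwise. By (2),
$$L\ge-\mathrm{ind}(G)-16\tau|V|\ge-\mathrm{ind}(G)-\gamma|V|/2.$$

There are $O(\alpha|V|)$ individuals, and the coefficients of $L$ are bounded independently of $\alpha$. Normalize $L$ to a linear objective. For a small enough constant $c$, an error of $c/\alpha$ in that objective is an error of at most $\gamma|V|$ in $L$. Then $-L(\pi)$ estimates $\mathrm{ind}(G)$ within $\gamma|V|$. ∎

So for three outcomes and any sufficiently small fixed slack, the best error achievable in polynomial time is $\Theta(1/\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.3 The other hypotheses are needed

Theorem 5.1 requires an additive objective, and it is efficient only for a fixed outcome set. No amount of stretch removes either restriction.

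**Proposition 5.3.** *In each of the following settings there is $\varepsilon>0$ such that, for every $\alpha\ge1$, it is NP-hard to find an $(\alpha,\varepsilon)$-PIIF policy with $f(\pi)\le\mathrm{OPT}+\varepsilon$.*

*(a) The objective is convex, $k\ge2$ is fixed, and each individual is indifferent or holds one arbitrary fixed preference that violates independence.*

*(b) The objective is linear, $k$ is part of the input, $d\equiv0$, and each utility has the form $p(T)$ or $\min(p_a,p_b)$.*

*Proof.* (a) Lemma 4.2 did not use $k\ge3$. For each vertex $v$, create a holder of $\succeq$ and an indifferent individual at distance 0, with allocations $z_v$. All other distances are 1, so stretch has no effect.

In the definition of $L_e$ in Section 4.2, replace $\Psi_v$ by $\Phi(z_v)$ and $P_e$ by $\sum_{z\in(z_u,z_v)}\sum_c(h_z(\{c\})-z_c^+)$. Add the term $3(\lambda(z_u)+\lambda(z_v)-1)_+$. The result is convex, and a maximum independent set gives $L=-3\,\mathrm{ind}(G)$.

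When $z_u,z_v\in\{z^0,z^1\}$, the new term equals $3\beta_u\beta_v$. Adding it to $F$ therefore replaces Step 2 of Lemma 4.5. Steps 1 and 3 and the rounding of constants go through as before, with $Z_\tau$ defined by its second condition alone.

(b) Let $\mathcal C=V\cup\{0\}$. For each vertex $v$, create a $\{v\}$-individual whose cost is her probability of $v$, which we write as $1-\beta_v$. For each edge $uv$, create two individuals. One is indifferent and has cost $1-p_u-p_v$. The other has utility $\min(p_u,p_v)$ and cost $p_u+p_v$.

Take a minimum vertex cover. Give $v$ to the $\{v\}$-individual when $v$ is in the cover, give each indifferent individual an endpoint of her edge in the cover, and give outcome 0 to everyone else. No one envies anyone, and the total cost is $|V|-\mathrm{ind}(G)$.

Conversely, consider a policy with slack $\varepsilon$. Suppose the indifferent individual of $uv$ has probabilities $a,b$ of $u,v$. Then $a\le1-\beta_u+\varepsilon$ and $b\le1-\beta_v+\varepsilon$. The other individual of this edge costs at least $2\min(a,b)-2\varepsilon$. Together the two cost at least
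$$1-\max(a,b)-2\varepsilon\ge\beta_u\beta_v-3\varepsilon.$$
By (2), the total cost is at least $|V|-\mathrm{ind}(G)-3\varepsilon|E|$. Since $n=4|V|$, taking $\varepsilon=\gamma/5$ completes the proof. ∎

## 6 Discussion

We close with related work, a non-convex case that is tractable without stretch, and the limitations of our results.

### 6.1 Further related works

The closest earlier result is the optimization theorem of [KKRY20, Section 4], which builds on the program of [DHPRZ12]. We know of no later extension to non-convex preferences. Karni, Rothblum and Yona [KRY22] study PIIF in two-sided matching under stochastic domination, and the additive slack in Definition 2.1 follows their approximate notion. Envy-free lotteries under expected utility are studied from a learning perspective in [BDNP19], and together with Pareto optimality in [CHR23].

The convexity behind Theorem 3.1 is classical. It underlies the expected multi-utility representation of Dubra, Maccheroni and Ok [DMO04]. Fiat and Papadimitriou [FP10] showed that departures from expected utility can cause intractability in a different problem, the existence of equilibria.

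Bodirsky, Jonsson and von Oertzen [BJO12] proved that linear programming becomes NP-hard after adding any semialgebraic relation that omits an interval between two of its rational points. Proposition 5.3(a) is an instance of that phenomenon. Their reduction may impose arbitrary linear constraints among variables. In Theorem 4.1, individuals interact only through fairness constraints, which are imposed on all pairs by one metric. Section 6.2 shows that this restriction can change the answer.

Several of our tools are borrowed. Lemma 2.2 is a metric version of the taxation principle from mechanism design. Step 2 of Theorem 5.1 adapts the rounding of Kleinberg and Tardos [KT02]. The random threshold of Step 1 and the interpolation of Step 3 are in the style of standard arguments on random partitions and Lipschitz extension; see [LN05].

### 6.2 Two outcomes

The assumption $k\ge3$ in Theorem 4.1 is necessary unless $\mathrm P=\mathrm{NP}$. For $k=2$, identify an allocation with $x\in[0,1]$. The utility $\min(x,\frac12)$ violates independence, since $\frac12\succeq1$ but $\frac14\not\succeq\frac12$. Yet it is covered by the next result, which uses a standard treatment of monotone two-variable constraints (cf. [HN94]).

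**Proposition 6.1.** *Suppose $k=2$, the objective is linear, and each utility is weakly increasing or weakly decreasing. For any integer $m\ge1$, a $(1,1/m)$-PIIF policy with $f(\pi)\le\mathrm{OPT}+1/m$ can be found with a number of operations and preference comparisons polynomial in $n$ and $m$.*

*Proof.* Round each allocation of an optimal policy to a multiple of $1/m$, in the direction its owner favors. No utility falls, so the result is $(1,1/m)$-PIIF. The objective rises by at most $1/m$. It therefore suffices to optimize exactly over $(1,1/m)$-PIIF policies on this grid.

For increasing $u_i$, the constraint towards $j$ is $u_i(x_i)\ge u_i\big((x_j-d(i,j)-1/m)_+\big)$. On the grid this reads $x_i\ge g(x_j)$, for a nondecreasing function $g$. For decreasing $u_i$, the constraint similarly reads $x_i\le g(x_j)$ with $g$ nondecreasing.

Both are conjunctions of implications between the indicators $[x_i\ge t]$, as are the consistency conditions among these indicators. The objective is affine in the indicators. This is a minimum-weight closure problem, which is solved by one minimum cut [Pic76]. ∎

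### 6.3 Revisiting the assumptions

Our algorithms allow additive slack. It is exponentially small in Theorem 3.1, but a fixed constant in Theorem 5.1. The running time of the latter is doubly exponential in $k$, and its error bound is informative only when $\alpha$ is large compared with $N/\tau$. Theorem 5.2 settles the dependence on $\alpha$, but not the dependence on $k$ and $\tau$.

For convex objectives, Theorem 3.1 and Proposition 5.3(a) place the boundary at independence for every $k\ge2$. For linear objectives we have located it for every $k\ge3$. With two outcomes and a linear objective the boundary lies elsewhere, and we have not determined it.

Finally, we work with total variation distance and a single task. Extending Theorem 5.1 to a separate metric for each task remains open.

## References

- [AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.
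- [BDNP19] M.-F. Balcan, T. Dick, R. Noothigattu and A. D. Procaccia. Envy-free classification. *NeurIPS*, 2019.
- [BJO12] M. Bodirsky, P. Jonsson and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8(4), 2012.
- [CC06] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354(3), 2006.
- [CHR23] I. Caragiannis, K. A. Hansen and N. Rathi. On the complexity of Pareto-optimal and envy-free lotteries. arXiv:2307.12605, 2023.
- [DHPRZ12] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.
- [DMO04] J. Dubra, F. Maccheroni and E. A. Ok. Expected utility theory without the completeness axiom. *Journal of Economic Theory* 115, 2004.
- [FP10] A. Fiat and C. Papadimitriou. When the players are not expectation maximizers. *SAGT*, 2010.
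- [GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [HN94] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing* 23(6), 1994.
- [KKRY20] M. P. Kim, A. Korolova, G. N. Rothblum and G. Yona. Preference-informed fairness. *ITCS*, 2020. arXiv:1904.01793.
- [KRY22] G. Karni, G. N. Rothblum and G. Yona. On fairness and stability in two-sided matchings. *ITCS*, 2022. arXiv:2111.10885.
- [KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49(5), 2002.
- [LN05] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae* 160, 2005.
- [Mot35] T. Motzkin. Sur quelques propriétés caractéristiques des ensembles convexes. *Rendiconti della R. Accademia Nazionale dei Lincei* 21, 1935.
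- [Pic76] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22(11), 1976.
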